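# The Exact Rank Threshold for Spurious Local Minima in Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rank at which the rank-restricted relaxation of pose graph optimization (PGO) becomes free of spurious local minima. The answer depends on one dimensionless number $\rho$: the ratio of translation to rotation weights, multiplied by the squared radius of the map. With noiseless measurements in dimension $d$, the rank-$r$ relaxation is benign on every pose graph if and only if $r\ge d+2+2\rho+2(d-1)\rho/(\rho+2)$. At $\rho=0$ this is the known threshold $d+2$ for rotation synchronization. Once translations enter, no constant rank suffices, and the customary choice $r=5$ in three dimensions fails for every $\rho>0$. Above the threshold, we bound the cost of all second-order critical points at any noise level and prove that they are globally optimal under small noise. Below it, the spurious minima persist under noise and capture asynchronous gradient methods. We also construct bounded-degree graphs with $N$ poses that have such minima at rank of order $\sqrt N$, the largest order possible.

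## I. Introduction

A team of robots builds a common map by fitting its trajectories to relative pose measurements. This fitting problem, *pose graph optimization* (PGO), is non-convex. Certifiable solvers handle the non-convexity by lifting each pose from $\mathbb R^d$ to $\mathbb R^r$ and running local search on the resulting *rank-restricted relaxation* [2]–[4]. The asynchronous solver ASAPP of Tian, Koppel, Bedi and How [1] uses the same relaxation, with $r=5$ in its experiments.

The guarantee in [1] is first-order, and its authors ask when second-order optimality can be obtained. Behind this lies a question about the relaxation itself: *at which rank is a second-order critical point globally optimal?* For noiseless rotation measurements, McRae and Boumal [5] proved that $r=d+2$ suffices on every graph. This equals $5$ in three dimensions, which suggests an explanation for the success of small ranks in SLAM. However, their theorem does not include translations.

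In this work, we answer the question for the full problem. Translations act as joints between rigid bodies, and a linkage of such bodies can lock in a folded shape in a space of any dimension. Whether the lock holds is decided by the *lever number* $\rho$ of Section III. For common weights $w_R,w_t$ and a map of radius $D$, it is $w_tD^2/w_R$.

**Contributions.** We prove that the worst-case threshold for noiseless PGO is exactly

$$
r_\star(\rho)\triangleq d+2+2\rho+\frac{2(d-1)\rho}{\rho+2}. \tag{1}
$$

For $r\ge r_\star$, all second-order critical points are global minimizers, whatever the size and topology of the graph. For $r<r_\star$, some graph has a spurious local minimum (Theorem 1). We extend the positive part to noisy measurements (Theorem 2). We then show that spurious minima at arbitrarily high rank occur with common weights and bounded degree, on small graphs and on graphs with only short-range measurements (Theorem 3). ASAPP with a small stepsize cannot leave these minima under any bounded delay (Proposition 1).

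### Preliminaries on Riemannian Optimization

Throughout, $d\in\{2,3\}$, $r\ge d$, and $\mathcal S\triangleq\mathrm{St}(d,r)=\{Y\in\mathbb R^{r\times d}:Y^\top Y=I_d\}$. A matrix $\dot Y$ is tangent to $\mathcal S$ at $Y$ when $Y^\top\dot Y$ is skew-symmetric. Matrix norms are Frobenius norms unless marked, and $\operatorname{sym}A=(A+A^\top)/2$. A point is *second-order critical* if the Riemannian gradient vanishes there and the Riemannian Hessian is positive semidefinite. Every local minimizer has this property.

## II. Related Work

### A. Rank-Restricted Relaxations of PGO

Rosen et al. [2] introduce the relaxation and prove that the associated semidefinite program is exact under small noise. Briales and Gonzalez-Jimenez [3] keep the translations as variables, and Tian et al. [4] develop a distributed solver. These methods raise the rank until an optimality certificate is found, without determining how far it must be raised. Ding et al. [6] study planar PGO without relaxation and prove uniqueness of the local minimizer in a basin around the optimum. Their result does not concern critical points outside that basin.

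### B. Landscapes of Low-Rank Factorizations

For generic costs, Boumal et al. [7] show that rank of order $\sqrt N$ is enough. Waldspurger and Waters [8] and O'Carroll et al. [9] give counterexamples for general cost matrices, which need not arise from pose graphs. For noiseless rotation synchronization, Markdahl et al. [10] obtain a graph-independent rank, and [5] lowers it to the optimal value $d+2$.

Rakoto Endor and Waldspurger [11] and Ling [12] bound the rank through the condition number of the optimality certificate. Ling's bounds apply to PGO once translations are eliminated, but that condition number is already of order $N^2$ on a chain of $N$ poses. Related results for distance measurements concern complete or nearly complete graphs [13], [14]. We know of no earlier graph-independent result for the relaxation with translations.

Several of our tools are borrowed. The random directions (7) are Ling's family [12], which extends the direction of [5]. Averaging over such directions goes back to the stability theory of harmonic maps [15]. Signed coordinate frames occur in the counterexamples of [9], [12]. Carrying an energy barrier through a limit follows Kohn and Sternberg [16], and our lattice argument is a discrete form of the cell formula of periodic homogenization.

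## III. Problem Formulation

A pose graph is a connected directed graph on $N$ poses, with parallel edges allowed. Each edge $e=(i,j)$ carries a measurement $(\tilde R_e,\tilde t_e)\in\mathrm{SE}(d)$ and weights $\kappa_e,\tau_e>0$, as in [2]. We speak of *common weights* when $\kappa_e=w_R$ and $\tau_e=w_t$ for all $e$, as in [1]. For $X=(Y_i,p_i)_{i=1}^N$, let

$$
f(X)\triangleq\sum_{e=(i,j)}\kappa_e\|Y_j-Y_i\tilde R_e\|^2+\tau_e\|p_j-p_i-Y_i\tilde t_e\|^2. \tag{2}
$$

**Problem 1 (Maximum Likelihood Estimation).** Minimize $f$ over $\mathrm{SE}(d)^N$.

**Problem 2 (Rank-$r$ Relaxation).** Minimize $f$ over $(\mathcal S\times\mathbb R^r)^N$.

Write $Y=[Y_1\cdots Y_N]$. Eliminating translations gives $\hat f(Y)\triangleq\min_pf=\operatorname{tr}(YQY^\top)$, where $Q\succeq0$ depends continuously on the data.

Since $f$ is a quadratic form, it can also be evaluated on tangent vectors. At a critical point, $\nabla_{p_i}f=0$ and $\nabla_{Y_i}f=2Y_i\Lambda_i$ with $\Lambda_i$ symmetric. The cost and the Hessian form (up to a factor of two) are then

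$$
f(X)=\sum_i\operatorname{tr}\Lambda_i,\qquad H(\dot X)=f(\dot X)-\sum_i\langle\Lambda_i,\dot Y_i^\top\dot Y_i\rangle. \tag{3}
$$

**Definition 1 (Lever Number).** The lever number of a configuration $\bar x=(R_i,t_i)_i\in\mathrm{SE}(d)^N$ is

$$
\min_{o\in\mathbb R^d}\ \max_{e=(i,j)}\ \frac{\tau_e}{\kappa_e}\|t_j-o\|^2. \tag{4}
$$

A graph is *noiseless* if $f(\bar x)=0$ for some $\bar x$, called the ground truth. Its lever number is that of $\bar x$.

Suppose that the graph is noiseless with all $R_i=I_d$, and put $q_i=p_i-Y_it_i$. The cost of edge $e$ becomes

$$
\kappa_e\|Y_j-Y_i\|^2+\tau_e\|(Y_j-Y_i)t_j+q_j-q_i\|^2. \tag{5}
$$

Thus each pose is a rigid placement $z\mapsto Y_iz+q_i$ of $\mathbb R^d$ in $\mathbb R^r$. An edge is an elastic joint between two placements at the point $t_j$.

**Definition 2 (Benign Landscapes and Traps).** Problem 2 is *benign* if every second-order critical point is a global minimizer. A *trap* is an open set $\mathcal O\subset\mathcal S^N$ such that

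$$
\min_{\mathcal S^N}\hat f<\min_{\overline{\mathcal O}}\hat f<\min_{\partial\mathcal O}\hat f, \tag{6}
$$

where a minimum over the empty set is $+\infty$.

A trap contains a non-global local minimizer. It remains a trap under every sufficiently small change of $Q$, and in particular under small noise.

## IV. Proposed Constructions

### A. Escape Directions

For $\Gamma\in\mathbb R^{r\times d}$ and real $b,c$, put $a=b+c$ and

$$
V_\Gamma(Y)\triangleq a\Gamma-bYY^\top\Gamma-cY\Gamma^\top Y=a(I-YY^\top)\Gamma+cY(Y^\top\Gamma-\Gamma^\top Y). \tag{7}
$$

This is a tangent vector at $Y$. Its second moments will involve

$$
n_0=a^2(r-d)+2(d-1)c^2,\qquad n_R=2a^2+2(d-1)(b^2+c^2),\qquad n_t=2a^2+(d-1)c^2. \tag{8}
$$

### B. A Continuum of Jointed Bodies

Let $r>d$ and $\rho>0$. We take one body for each $Y\in\mathcal S$ and describe the edges by a measure on triples $(Y,Y',t)$, where $t$ is the location of the joint. There are two kinds of edges. In both, $Y$ is uniform on $\mathcal S$.

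- **Folding step.** Draw a uniform unit vector $\xi\in\mathbb R^d$ and a uniform unit vector $v\perp\operatorname{range}Y$. For a small angle $\alpha$, set
$$
Y'=Y+\big((\cos\alpha-1)Y\xi+\sin\alpha\,v\big)\xi^\top,\qquad t=\sqrt\rho\,\xi. \tag{9}
$$
Let $\nu_1$ be the law of $(Y,Y',t)$ divided by $\|Y'-Y\|^2=2-2\cos\alpha$.
- **Diffusion step.** Set $Y'=g_sY$, where $g_s$ is Brownian motion on $\mathrm{SO}(r)$ at a small time $s$. Draw $t$ independently and uniformly from the sphere of radius $\sqrt\rho$. Let $\nu_2$ be the law of $(Y,Y',t)$.

In each step, the pair $(Y,Y')$ is exchangeable. The measure $\nu=\nu_1+\nu_2$ is invariant under $t\mapsto-t$ and under $(Y,Y',t)\mapsto(gYh^\top,gY'h^\top,ht)$ for $(g,h)\in\mathrm O(r)\times\mathrm O(d)$.

A field $V\in L^2(\mathcal S;\mathbb R^{r\times d})$ assigns an estimate $V(Y)$ to each body. With $\nabla V=V(Y')-V(Y)$, its cost is $F=L+T$, where

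$$
L(V)=\int\|\nabla V\|^2d\nu,\qquad T(V)=\min_{A\in\mathbb R^{r\times r}}\int\big\|\big(\nabla V-A(Y'-Y)\big)t\big\|^2d\nu. \tag{10}
$$

Both are bounded nonnegative quadratic forms. In the finite pose graph, each body is replicated over a lattice, and $A$ represents a linear deformation of that lattice. The candidate spurious minimum is the identity field $\mathrm{id}(Y)=Y$. We measure the distance to its orbit by $\varphi(V)=\min_{g\in\mathrm O(r)}\|V-g\,\mathrm{id}\|_{L^2}$.

### C. A Small Multi-Robot Instance

Let $m=r-d+2$ and $U=\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^r$. There is one robot for each ordered pair $(u,w)$ of orthogonal elements of $U$. The waypoints are $0,e_1,e_2,e_1+e_2,e_1-e_2\in\mathbb R^d$, together with $e_3$ if $d=3$. For a scale $D>0$, each robot has a pose $(I_d,D\omega)$ at each waypoint $\omega$, and it measures every ordered pair of its own poses.

Two robots are *hinged along* $\omega$ if loop closures join their coincident poses at $0$, at $D\omega$ and, if $d=3$, at $De_3$. The hinges are:

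- $(u,w)$ to $(w,u)$ along $e_1+e_2$, and $(u,w)$ to $(-w,-u)$ along $e_1-e_2$;
- $(u,w)$ to $(u,w')$ along $e_1$, and $(w,u)$ to $(w',u)$ along $e_2$, for each edge $ww'$ of a graph $\mathcal H_u$ on $U\cap u^\perp$.

To define $\mathcal H_u$, take an expander on the $m-1$ coordinates orthogonal to $u$. By this we mean a graph with degree at most $C$ and Laplacian spectral gap at least $1/C$, for an absolute constant $C$. Such graphs exist in every size [17]. Join $\pm e_k$ to $\pm e_l$ in all four ways for each edge $kl$, and join each $w$ to $-w$. Then $\mathcal H_u$ is again an expander, and the neighbors of $w$ sum to $-w$.

The *folded configuration* $X^\circ$ gives robot $(u,w)$ the frame $Z_{u,w}=[u\ w]$ if $d=2$, or $Z_{u,w}=[u\ w\ e_r]$ if $d=3$. Its positions are $DZ_{u,w}\omega$.

## V. Landscape Analysis

### A. The Exact Threshold

All proofs are given in the appendix. The first lemma weighs the gain of an escape direction against its cost.

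**Lemma 1 (Moments of the Escape Directions).** *Let $\Gamma$ have independent standard Gaussian entries. For $Y,Y'\in\mathcal S$, put $G=Y^\top Y'$ and $\delta=\|Y'-Y\|^2$. Then $\mathbb E\,V_\Gamma(Y)^\top V_\Gamma(Y)=n_0I_d$. For a unit vector $z$, the quantity $\Phi(z)=\mathbb E\|(V_\Gamma(Y')-V_\Gamma(Y))z\|^2$ equals*

$$
2b^2(d-\|G\|^2)+2c^2\big(d-\operatorname{tr}G\cdot z^\top Gz\big)+2bc\big(2-\|Gz\|^2-\|G^\top z\|^2\big). \tag{11}
$$

*If $b,c\ge0$, then*

$$
\Phi(z)\le n_t\delta,\qquad \mathbb E\|V_\Gamma(Y')-V_\Gamma(Y)\|^2\le n_R\delta-\tfrac12c^2\delta^2. \tag{12}
$$

*For all real $b,c$,*

$$
n_R+\rho n_t-n_0=(r_\star(\rho)-r)\,a^2+\frac{d-1}{\rho+2}(2b-\rho c)^2. \tag{13}
$$

Identity (13) shows where (1) comes from. Above the threshold, the choice $2b=\rho c$ produces a descent direction. Below it, every direction in the family fails on the folding steps. The main difficulty is to show that all other perturbations fail as well.

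**Lemma 2 (Energy Barrier).** *Let $\rho>0$ and $d<r<r_\star(\rho)$. There are $s,\alpha>0$ and $\eta\in(0,1)$ such that*

$$
\inf\{F(V):V\text{ is }\mathcal S\text{-valued and }\varphi(V)=\eta\}>F(\mathrm{id}). \tag{14}
$$

Transferring this barrier to a finite graph yields the main result.

**Theorem 1 (Exact Rank Threshold).** *Let $\rho>0$ and $r\ge d$.*

*(a) If $r\ge r_\star(\rho)$, then Problem 2 is benign for every noiseless pose graph with lever number at most $\rho$.*

*(b) If $r<r_\star(\rho)$, then Problem 2 has a trap for some noiseless pose graph with lever number at most $\rho$.*

*(c) If $r<d+2+2\rho/3$, then the graph in (b) can be chosen with any prescribed common weights.*

**Remark 1.** We discuss how the threshold depends on the problem parameters.

*Relation with rotation synchronization ($\rho\to0$):* The threshold tends to the value $d+2$ of [5], but exceeds it for every $\rho>0$. In three dimensions, rank $5$ therefore fails on some graph however small $\rho$ is, even with common weights. In two dimensions, rank $5$ suffices exactly when $\rho\le(\sqrt{41}-5)/4\approx0.35$.

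*Relation with map radius ($D$):* The required rank grows quadratically in $D$. For $d=3$ and $\rho=1,10,100$, the smallest ranks that work on all graphs are $9$, $29$ and $209$.

*Relation with the weights:* Part (b) uses edge-dependent weights. For common weights, the threshold lies between $d+2+2\rho/3$ and $r_\star(\rho)$. We do not determine its exact value in that model.

### B. Noisy Measurements

The same rank controls the landscape under noise. Let $\lambda_{d+1}(Q)$ be the $(d+1)$-th smallest eigenvalue of $Q$, and let $Q_{ii}$ be its $d\times d$ diagonal blocks.

**Theorem 2 (Landscape under Noise).** *Consider arbitrary measurements. Let $\bar x\in\mathrm{SE}(d)^N$ be any configuration with lever number at most $\rho$, and let $r>r_\star(\rho)$. Define $\theta\in(0,1)$ by*

$$
\theta^2=1-\frac{r-r_\star(\rho)}{r-d+8(d-1)/(\rho+2)^2}.
$$

*Then every second-order critical point $X$ of Problem 2 satisfies*

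$$
f(X)\le\beta\triangleq\Big(\frac{1+\theta}{1-\theta}\Big)^2f(\bar x). \tag{15}
$$

*If $\beta\max_i\|Q_{ii}\|_{\rm op}<\lambda_{d+1}(Q)^2$, then $X$ is a global minimizer and $\operatorname{rank}Y=d$. If also $\beta<4\min_e\kappa_e$, then $X$ is the image of a solution of Problem 1 under an isometric embedding of $\mathbb R^d$ in $\mathbb R^r$.*

For $r\ge2r_\star$, the factor in (15) is $1+O(\sqrt{(1+\rho)/r})$ on every graph and at every noise level. The two further conditions hold under small noise, since $f(\bar x)=0$ and $\lambda_{d+1}(Q)>0$ in the noiseless case.

### C. Sparse Instances and Asynchronous Solvers

The graphs behind Theorem 1(b) are very large. The next result shows that neither large graphs nor long-range measurements are needed to create a trap.

**Theorem 3 (Traps in Sparse Graphs).** *There is an absolute constant $C$ such that, for any common weights and any $r>d$, Problem 2 has a trap for each of the following:*

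*(a) some noiseless graph with degree at most $C$, at most $Cr^2$ poses, and lever number at most $Cr$;*

*(b) some noiseless graph with degree at most $C$, at most $Cr^2$ independent cycles, and $\|\tilde t_e\|\le1$ on all edges.*

The size in (a) is optimal up to the constant. By [7], if $r(r+1)>Nd(d+1)$, then for almost every symmetric $Q$ all second-order critical points of $\operatorname{tr}(YQY^\top)$ on $\mathcal S^N$ are global minimizers. Traps survive perturbation of $Q$, so none exists in that range.

Finally, consider ASAPP without preconditioning [1]. At iteration $k$, one robot computes the Riemannian gradient $g^k$ for its own poses, using neighbor values that are at most $B$ iterations old. It then retracts along $-\gamma g^k$, with translations updated additively.

**Proposition 1 (Capture of ASAPP).** *Let $\mathcal O$ be a trap, and let $X^0$ satisfy $Y^0\in\mathcal O$ and $f(X^0)<\min_{\partial\mathcal O}\hat f$. For each $B$ there is $\bar\gamma>0$ with the following property. If $0<\gamma\le\bar\gamma$, then $Y^k\in\mathcal O$ for all $k$, for every order of updates and every pattern of delays bounded by $B$.*

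These initial points form a nonempty open set, and from each of them the optimality gap stays bounded away from zero.

## VI. Conclusion

We identified the exact rank at which the relaxation of noiseless PGO is benign on all graphs with a given lever number. Above this rank, a second-order guarantee for a local solver is a guarantee of global optimality, and this remains true under small noise. Below it, second-order optimality is not enough even for perfect data, so a solver with fixed rank still needs a certificate.

Our lower bounds are worst-case statements. They do not show that traps are reached from typical initializations on typical maps. Explaining the success of small ranks on such maps requires properties beyond the lever number, and this remains open. The exact threshold for common weights is also open.

## Appendix

### A. Proof of Lemma 1

The two terms in the last expression of (7) have orthogonal ranges. They contribute $a^2(r-d)I_d$ and $2(d-1)c^2I_d$, which gives $n_0$.

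Put $K_Y=bYY^\top\Gamma+cY\Gamma^\top Y$, so that $V_\Gamma(Y')-V_\Gamma(Y)=K_Y-K_{Y'}$. For a matrix $M$ of the appropriate size, $\mathbb E\,\Gamma^\top M\Gamma$ and $\mathbb E\,\Gamma M\Gamma^\top$ equal $(\operatorname{tr}M)I$, and $\mathbb E\,\Gamma^\top M\Gamma^\top=M^\top$. Hence

$$
\mathbb E\langle K_Yz,K_{Y'}z\rangle=b^2\|G\|^2+c^2\operatorname{tr}G\cdot z^\top Gz+bc\big(\|Gz\|^2+\|G^\top z\|^2\big).
$$

Applying this also with $Y'=Y$ proves (11).

Let $\delta_z=\|(Y'-Y)z\|^2\le\delta$. Then $\operatorname{tr}G=d-\delta/2$ and $z^\top Gz=1-\delta_z/2$, so

$$
2\big(d-\operatorname{tr}G\cdot z^\top Gz\big)=\delta+d\,\delta_z-\delta\delta_z/2.
$$

Expanding $\|I-G\|^2\ge0$ gives $d-\|G\|^2\le\delta$. Likewise, $1-\|Gz\|^2\le\delta_z$ and $1-\|G^\top z\|^2\le\delta_z$. For $b,c\ge0$ we obtain

$$
\Phi(z)\le2b^2\delta+c^2\big(\delta+d\,\delta_z-\delta\delta_z/2\big)+4bc\,\delta_z.
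$$

Using $\delta_z\le\delta$ gives the first bound in (12). Summing over an orthonormal basis, for which $\sum_z\delta_z=\delta$, gives the second.

Finally, (8) gives

$$
n_R+\rho n_t-n_0=(d+2+2\rho-r)a^2+(d-1)(2b^2+\rho c^2).
$$

Identity (13) follows from $(\rho+2)(2b^2+\rho c^2)=2\rho a^2+(2b-\rho c)^2$. ∎

### B. Proof of Theorem 1(a) and Theorem 2

Take $b=\rho/(\rho+2)$ and $c=2/(\rho+2)$. Then $a=1$, and (13) gives $n_R+\rho n_t=\theta^2n_0$. For $r=r_\star$ we set $\theta=1$. Translate $\bar x=(R_i,t_i)_i$ so that $o=0$ in (4).

Let $X$ be second-order critical. Define

$$
U_i=Y_iR_i^\top,\qquad\Gamma_i=V_\Gamma(U_i),\qquad\dot Y_i=\Gamma_iR_i,\qquad\dot p_i=\Gamma_it_i.
$$

The vector $\dot X$ is tangent, and $\mathbb E\,\dot Y_i^\top\dot Y_i=n_0I_d$. By (3), $n_0f(X)\le\mathbb Ef(\dot X)$. The residuals of $\dot X$ on $e=(i,j)$ are

$$
\begin{aligned}
\dot Y_j-\dot Y_i\tilde R_e&=\Gamma_i(R_j-R_i\tilde R_e)+(\Gamma_j-\Gamma_i)R_j,\\
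\dot p_j-\dot p_i-\dot Y_i\tilde t_e&=\Gamma_i(t_j-t_i-R_i\tilde t_e)+(\Gamma_j-\Gamma_i)t_j.
\end{aligned}
$$

Put $\delta_e=\|U_j-U_i\|^2$. We apply Minkowski's inequality, then (12) and $\tau_e\|t_j\|^2\le\rho\kappa_e$, to get

$$
\sqrt{n_0f(X)}\le\sqrt{n_0f(\bar x)}+\Big(\sum_e\kappa_e\big(\theta^2n_0\delta_e-\tfrac12c^2\delta_e^2\big)\Big)^{1/2}. \tag{16}
$$

Moreover, $\sqrt{\delta_e}\le\|Y_j-Y_i\tilde R_e\|+\|R_j-R_i\tilde R_e\|$, so

$$
\Big(\sum_e\kappa_e\delta_e\Big)^{1/2}\le\sqrt{f(X)}+\sqrt{f(\bar x)}. \tag{17}
$$

If $f(\bar x)=0$ and $\theta\le1$, these inequalities give $n_0f(X)\le n_0f(X)-\frac12c^2\sum_e\kappa_e\delta_e^2$. Thus all $\delta_e$ vanish, and (16) gives $f(X)=0$. This proves Theorem 1(a).

If $\theta<1$, they give $\sqrt{f(X)}\le\sqrt{f(\bar x)}+\theta(\sqrt{f(X)}+\sqrt{f(\bar x)})$, which is (15).

For the remaining claims, let $\Lambda$ be block diagonal with blocks $\Lambda_i$. Criticality gives $YQ=Y\Lambda$. Therefore

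$$
\|\Lambda_i\|_{\rm op}^2=\|(YQ)_i\|_{\rm op}^2\le\|YQ^{1/2}\|^2\,\|Q_{ii}\|_{\rm op}=f(X)\|Q_{ii}\|_{\rm op}.
$$

Under the first condition, Weyl's inequality yields $\lambda_{d+1}(Q-\Lambda)>0$. The kernel of $Q-\Lambda$ contains the row space of $Y$, which has dimension at least $d$. Hence $Q-\Lambda\succeq0$ and $\operatorname{rank}Y=d$. Every feasible $Y'$ then satisfies $\hat f(Y')\ge\operatorname{tr}\Lambda=f(X)$.

Write $Y_i=WO_i$ with $W\in\mathcal S$ and $O_i\in\mathrm O(d)$. An edge whose endpoints have different determinants costs at least $4\kappa_e$. Under the second condition all determinants agree, and we may choose $W$ so that they equal $1$. The optimal translations lie in a translate of $\operatorname{range}W$. Thus $X$ is the image of a point of $\mathrm{SE}(d)^N$ with the same cost. That point solves Problem 1, because Problem 2 is a relaxation of it. ∎

### C. Proof of Lemma 2

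We choose $s$ small first, and then $\alpha$ small depending on $s$. Let $\mathcal P_K$ be the space of restrictions to $\mathcal S$ of polynomials of degree at most $K$.

**Step 1: The spectrum of $L$.** The form $L$ acts entrywise through $\mathcal L_1+\mathcal L_2$, where

$$
\mathcal L_1=\frac{I-\mathcal A}{1-\cos\alpha},\qquad\mathcal L_2=2(I-e^{s\Delta}).
$$

Here $\mathcal A$ and $e^{s\Delta}$ are the Markov operators of the two steps. Both $\mathcal L_1$ and $\mathcal L_2$ are self-adjoint and nonnegative.

Both also preserve each $\mathcal P_K$. For $\mathcal L_2$ this is immediate. For $\mathcal L_1$, note that $Y'$ is linear in $(Y,v)$, and that a moment of $v$ of order $j$ is a polynomial in $Y$ of degree at most $j$.

Both operators annihilate constants. On linear functions, $\mathcal L_1=1/d$ and $\mathcal L_2$ is a scalar of size $O(s)$. Let $\lambda=1/d+O(s)$ be their sum, and take $s$ small enough that $\lambda\le1.2/d$.

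The operator $\Delta$ is elliptic on the compact manifold $\mathcal S$, so its eigenvalues tend to $-\infty$. Since it preserves the spaces $\mathcal P_K$, whose union is dense, it has an orthonormal eigenbasis of polynomials. Hence, for our fixed $s$, there is $K$ such that $\mathcal L_2\ge1$ on $\mathcal P_K^\perp$.

To treat $\mathcal P_K$, put $D_{ij}=\sum_{k=1}^d\partial_{ik}\partial_{jk}$, where $\partial_{ik}=\partial/\partial Y_{ik}$. We have $\mathbb E\,\xi\xi^\top=I/d$ and $\mathbb E\,vv^\top=(I-YY^\top)/(r-d)$. Taylor expansion of (9) shows that, as $\alpha\to0$, the operator $d\,\mathcal L_1$ converges on $\mathcal P_K$ to

$$
\sum_{i,k}Y_{ik}\partial_{ik}+\frac1{r-d}\sum_{i,j}(YY^\top)_{ij}D_{ij}-\frac1{r-d}\sum_iD_{ii}. \tag{18}
$$

Consider (18) on polynomials over $\mathbb R^{r\times d}$, with the Fischer inner product, in which multiplication by $Y_{ik}$ is adjoint to $\partial_{ik}$. On homogeneous polynomials of degree $j$, the first two terms equal $j$ plus a positive multiple of $\sum D_{il}^*D_{il}$. The last term lowers the degree. Thus all eigenvalues of (18) on polynomials modulo affine functions are at least $2$.

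The same holds on the quotient $\mathcal P_K/\mathcal P_1$. By self-adjointness, $\mathcal L_1\ge1.9/d$ on $\mathcal P_K\cap\mathcal P_1^\perp$ for small $\alpha$. Altogether,

$$
\mathcal L_1+\mathcal L_2\ge\tfrac32\lambda\quad\text{on }\mathcal P_1^\perp.
$$

Let $\bar V$ be the mean of a field $V$, and let $V^\perp$ be its component orthogonal to all affine fields. Define

$$
S(V)=F(V)-\lambda\|V\|_{L^2}^2,\qquad P(V)=S(V)+\lambda\|\bar V\|^2.
$$

We have shown that

$$
P(V)\ge\tfrac\lambda2\|V^\perp\|_{L^2}^2+T(V)\ge0. \tag{19}
$$

The field $\mathrm{id}$ is an eigenfield of $L$ with eigenvalue $\lambda$, and $T(\mathrm{id})=0$. So the bilinear form of $S$ vanishes whenever one argument is $\mathrm{id}$. All $\mathcal S$-valued fields have the same norm, and they therefore satisfy

$$
F(V)-F(\mathrm{id})=S(V-\mathrm{id}). \tag{20}
$$

**Step 2: The escape directions.** The field $V_\Gamma$ is even in $Y$, and $\nu$ is invariant under $(Y,Y')\mapsto(-Y,-Y')$. Hence $A=0$ is optimal in $T(V_\Gamma)$.

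For a folding step, $G=I-(1-\cos\alpha)\xi\xi^\top$. As $\alpha\to0$, formula (11) gives

$$
\Phi(\xi)/\delta\to n_t,\qquad\Phi(z)/\delta\to2b^2+c^2\quad\text{for unit }z\perp\xi. \tag{21}
$$

Note that $n_t+(d-1)(2b^2+c^2)=n_R$. Dropping the nonnegative contribution of $\nu_2$, we obtain

$$
\mathbb E\,S(V_\Gamma)\ge n_R+\rho n_t-n_0-O(s+\alpha^2)(b^2+c^2).
$$

Since $r<r_\star$, the form (13) is positive definite in $(b,c)$. Thus, for small $s$ and $\alpha$,

$$
\mathbb E\,S(V_\Gamma)>0\quad\text{whenever }(b,c)\ne0. \tag{22}
$$

**Step 3: All tangent fields.** Let $\mathcal T$ be the closed space of fields that are tangent almost everywhere and orthogonal to every field $Y\mapsto\Omega Y$ with $\Omega$ skew-symmetric. We claim that $S>0$ on $\mathcal T\setminus\{0\}$.

Suppose that $V\in\mathcal T$ and $P(V)=0$. By (19), $V$ is affine and $T(V)=0$. The measure $\nu_2$ has full support, so $V(Y)=AY+\bar V$. Tangency at $Y$ and $-Y$ forces $\bar V=0$ and $A^\top=-A$. Hence $V=0$. Since the affine fields form a finite-dimensional space, (19) now shows that $P$ is coercive on $\mathcal T$.

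Every $\Gamma$ is the mean of a field in $\mathcal T$, namely a multiple of $(I-YY^\top)\Gamma$. So there is a unique minimizer $W_\Gamma$ of $P$ among the fields of $\mathcal T$ with mean $\Gamma$. It is linear in $\Gamma$. By uniqueness and the invariance of $\nu$,

$$
W_{g\Gamma h^\top}(gYh^\top)=gW_\Gamma(Y)h^\top\quad\text{for }(g,h)\in\mathrm O(r)\times\mathrm O(d).
$$

The group acts transitively on $\mathcal S$, so we may choose a version of $W_\Gamma$ for which this holds at every point.

Evaluate at $Y=\binom{I_d}{0}$, and write $\Gamma=\binom{\Gamma_1}{\Gamma_2}$ and $W_\Gamma(Y)=\binom{W_1}{W_2}$. Tangency makes $W_1$ skew-symmetric. We use the stabilizer $g=\operatorname{diag}(h,h')$, with $h'\in\mathrm O(r-d)$:

- Taking $h=I$ and $h'=-I$ shows that $W_1$ depends only on $\Gamma_1$, and $W_2$ only on $\Gamma_2$.
- The map $\Gamma_2\mapsto W_2$ commutes with all left and right orthogonal multiplications, so $W_2=a\Gamma_2$ for a scalar $a$.
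- Diagonal sign matrices $h$ show that $(W_1)_{kl}$ depends only on $(\Gamma_1)_{kl}$ and $(\Gamma_1)_{lk}$. Permutations and skew-symmetry then give $W_1=c(\Gamma_1-\Gamma_1^\top)$ for a scalar $c$.

Therefore $W_\Gamma=V_\Gamma$ for one fixed pair $(b,c)\neq0$.

The quadratic form $\Gamma\mapsto S(W_\Gamma)$ is invariant under $\mathrm O(r)\times\mathrm O(d)$, so it is a multiple of $\|\Gamma\|^2$. By (22), the multiple is positive. If $V\in\mathcal T$ has mean $\Gamma\neq0$, then $S(V)\ge S(W_\Gamma)>0$. If $V\ne0$ has mean zero, then $S(V)=P(V)>0$. This proves the claim.

**Step 4: The barrier.** Suppose that (14) fails for every $\eta\in(0,1)$. Then there are $\mathcal S$-valued fields $V_k$ with $\varphi(V_k)=\eta_k\to0$ and $F(V_k)-F(\mathrm{id})\le\eta_k^3$.

Since $F(gV)=F(V)$, we may assume that $g=I$ attains $\varphi(V_k)$. The fields $W_k=(V_k-\mathrm{id})/\eta_k$ then have unit norm and are orthogonal to all fields $\Omega Y$. By (20), $S(W_k)\le\eta_k$. Pass to a subsequence with weak limit $W$.

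The constraint $V_k^\top V_k=I$ reads $2\operatorname{sym}(Y^\top W_k)=-\eta_kW_k^\top W_k$, and the right side tends to zero in $L^1$. Hence $W\in\mathcal T$. The form $P$ is weakly lower semicontinuous and the means converge, so $S(W)\le0$. By Step 3, $W=0$.

The affine components of $W_k$ therefore tend to zero. Now (19) gives $\liminf S(W_k)\ge\lambda/2$, a contradiction. ∎

### D. Proof of Theorem 1(b) and (c)

If $r=d$, take two coincident poses joined by one edge. The pairs of frames with opposite determinants form a trap. From now on let $r>d$, and fix $s,\alpha,\eta$ as in Lemma 2.

**Step 1: Finitely many bodies.** Choose a measurable map $\pi$ from $\mathcal S$ onto a finite subset $\mathcal Z$, with fibers of positive measure and $\|\pi(Y)-Y\|\le\varepsilon$. Similarly, round $t$ to a finite subset of its sphere by an odd map with error at most $\varepsilon$.

The image of $\nu$ consists of finitely many edges $e=(Z,Z',t)$ with weights $w_e>0$, symmetric under $t\mapsto-t$. Because $\nu_2$ has full support, every pair $(Z,Z')$ occurs. Choose $\sigma_e\in\mathbb Q^r$, odd in $t$, within $\varepsilon$ of $(Z'-Z)t$.

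Identify $V\in\mathcal S^{\mathcal Z}$ with the step field $V\circ\pi$. Then $L(V)=\sum_ew_e\|V_{Z'}-V_Z\|^2$. Define

$$
T_\varepsilon(V)=\min_{A,q}\sum_ew_e\big\|(V_{Z'}-V_Z)t-A\sigma_e+q_{Z'}-q_Z\big\|^2.
$$

By the symmetry in $t$, the choice $q=0$ is optimal. The matrix $\int(Y'-Y)tt^\top(Y'-Y)^\top d\nu$ is positive definite, so the optimal matrices $A$ remain bounded as $\varepsilon\to0$. Consequently, $T_\varepsilon(V)-T(V)\to0$ uniformly over $\mathcal S$-valued step fields.

The field $V^\circ=\pi$ converges to $\mathrm{id}$ in $L^2$. By (14), we can fix $\varepsilon$ so that

$$
\varphi(V^\circ)<\eta,\qquad(L+T_\varepsilon)(V^\circ)<\min_{V\in\mathcal S^{\mathcal Z},\ \varphi(V)=\eta}(L+T_\varepsilon)(V). \tag{23}
$$

Multiplying all $\sigma_e$ by one integer does not change $T_\varepsilon$. We may thus assume that $\sigma_e\in\mathbb Z^r$.

**Step 2: Replacing $A$ by translations.** Let $\mathcal B=\{1,\dots,\ell\}^r$. For a function $q:\mathcal Z\times\mathbb Z^r\to\mathbb R^r$, put $D_e(x)=q(Z',x+\sigma_e)-q(Z,x)$. Define

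$$
T^\ell(V)=\min_q\ \ell^{-r}\sum_e\sum_{x\in\mathcal B}w_e\big\|(V_{Z'}-V_Z)t+D_e(x)\big\|^2.
$$

The choice $q(Z,x)=-Ax$ shows that $T^\ell\le T_\varepsilon$. We claim that $\liminf_\ell T^\ell(V^\ell)\ge T_\varepsilon(V)$ whenever $V^\ell\to V$.

For the optimal $q$, the mean square of each $D_e$ over $\mathcal B$ is bounded uniformly in $\ell$. Pass to a subsequence that attains the lower limit and along which the mean of each $D_e$ converges, say to $\omega_e$.

Take a closed walk on $\mathcal Z$, with edges traversed in either direction, whose signed shifts $\pm\sigma_e$ sum to zero. Started at $x\in\mathcal B$, it lifts to a closed walk on $\mathcal Z\times\mathbb Z^r$, along which the signed differences $D_e$ sum to zero. For all but $O(\ell^{r-1})$ starting points, the lift uses only edges indexed by $\mathcal B$. Average over these starting points. By the Cauchy–Schwarz inequality, the omitted terms contribute $O(\ell^{-1/2})$. Hence the signed sum of the $\omega_e$ along the walk is zero.

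Every integer circulation on a connected graph is represented by a closed walk. Thus $\sum_ez_e\omega_e=0$ for every integer circulation $z$ with $\sum_ez_e\sigma_e=0$. These vectors $z$ span the real solution space of the same equations, since the coefficients are integers. By linear algebra, $\omega_e=q_{Z'}-q_Z-A\sigma_e$ for some $A$ and $(q_Z)$. Jensen's inequality now proves the claim.

The set $\{\varphi=\eta\}\subset\mathcal S^{\mathcal Z}$ is compact. We can therefore fix $\ell$ so that (23) holds with $T^\ell$ in place of $T_\varepsilon$.

**Step 3: The pose graph.** Let $\mathcal X$ be the union of $\mathcal B$ and its shifts $\mathcal B+\sigma_e$, and let $\mu$ be large. All true rotations are $I_d$, and all measurements are exact.

- For each $(Z,x)\in\mathcal Z\times\mathcal X$, place a pose at the origin.
- For $x\neq x'$, join $(Z,x)$ to $(Z,x')$ with weights $\kappa=\mu$ and $\tau=1/\mu$.
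- For each $e=(Z,Z',t)$ and $x\in\mathcal B$, place a pose at $t$. It receives an edge from $(Z,x)$ with $\kappa=\tau=w_e\ell^{-r}$, and an edge from $(Z',x+\sigma_e)$ with $\kappa=\tau=\mu$.

The graph is connected. Every edge either ends at the origin, or has $\kappa=\tau$ and ends at distance $\sqrt\rho$ from it. So the lever number is at most $\rho$.

Fix $x_0\in\mathcal X$. For a configuration $Y$, let $V(Y)=(Y_{(Z,x_0)})_Z$, and put $\mathcal O=\{Y:\varphi(V(Y))<\eta\}$.

Give each pose $(Z,x)$ the frame $Z$ and the translation that is optimal for $T^\ell(V^\circ)$. Give each pose indexed by $(e,x)$ the same placement as $(Z',x+\sigma_e)$. By (5), this configuration has its frames in $\mathcal O$ and costs $(L+T^\ell)(V^\circ)+O(1/\mu)$.

Conversely, consider configurations whose cost stays bounded as $\mu\to\infty$, with $V(Y)\to V$. All residuals of weight $\mu$ tend to zero. By (5), the remaining terms then sum to at least $(L+T^\ell)(V)-o(1)$. Together with Step 2, this gives $\min_{\overline{\mathcal O}}\hat f<\min_{\partial\mathcal O}\hat f$ for large $\mu$.

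Finally, $\hat f$ vanishes only when all frames agree. In that case $\varphi=\sqrt{2d}>\eta$, so $\min_{\overline{\mathcal O}}\hat f>0$. This proves (b).

**Step 4: Common weights.** For (c), change the locations of the joints. In the folding step, draw $t$ uniformly subject to $t\perp\xi$ and $\|t\|^2=\rho$. In the diffusion step, set $t=0$. Now $(Y'-Y)t=0$ almost everywhere, so $A$ drops out of (10). Two points in Appendix C must be checked again.

First, by (21), the form (13) is replaced by $n_R+\rho(2b^2+c^2)-n_0$. Since $2b^2+c^2\ge2a^2/3$, it is at least

$$
(d+2+2\rho/3-r)a^2+2(d-1)b^2.
$$

This is positive definite under the hypothesis of (c).

Second, suppose that $P(V)=0$. Then $V$ is affine, and its linear part $\Psi$ satisfies $\Psi(y\xi^\top)t=0$ for all $y\in\mathbb R^r$ and $t\perp\xi$. Thus $\Psi(y\xi^\top)=\psi(y,\xi)\xi^\top$ for some vector $\psi(y,\xi)$. Linearity in $\xi$ forces $\psi$ to be independent of $\xi$. So $\Psi(Y)=AY$, as before, and (14) holds.

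Carry out Steps 1–3 with $\sigma_e=0$ and $\ell=1$, leaving $t=0$ unrounded. Here $T_\varepsilon\to T$ directly, and $T^1=T_\varepsilon$. The set $\mathcal X$ is a single point, so every edge has $\kappa=\tau$.

Perturb these weights to rational values, clear denominators, and replace each edge by parallel edges of weight one. Then scale all lengths by $\sqrt{w_R/w_t}$ and assign the weights $(w_R,w_t)$. This multiplies the cost by a constant and preserves the lever number. ∎

### E. Proof of Theorem 3

In this proof, $C$ denotes absolute constants.

**Part (a).** Use the graph of Section IV-C. It is connected, has bounded degree and has $O(m^2)$ poses.

All translation residuals vanish at $X^\circ$. At a pose with frame $Z$, sum $Z-Z'$ over the hinges of one kind. For hinges along $e_1$ or $e_2$, the sum is $Z$ times a diagonal matrix, because the neighbors of $w$ in $\mathcal H_u$ sum to $-w$. For the other two kinds, $Z'$ is $Z$ times a symmetric signed permutation. So $X^\circ$ is critical, with $\|\Lambda_i\|\le Cw_R$.

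For a tangent vector $\dot X$, put $\mathcal R=D^{-2}\sum_e\|\dot p_j-\dot p_i-\dot Y_i\tilde t_e\|^2$. We claim that

$$
\min_{\Omega^\top=-\Omega}\ \sum_i\|\dot Y_i-\Omega Y_i^\circ\|^2\le Cm\mathcal R. \tag{24}
$$

Put $\epsilon^2=\mathcal R/m^2$. For quantities indexed by robots or by hinges, write $\approx$ when the mean squared difference is at most $C\epsilon^2$.

Let $V_{u,w}$ be the value of $\dot Y$ at the pose of robot $(u,w)$ at waypoint $0$. Within one robot, the edges leaving that pose give $(\dot p_\omega-\dot p_0)/D\approx V\omega$. The waypoints affinely span $\mathbb R^d$, so the other internal edges give $\dot Y_\omega\approx V$. A hinge along $\omega$ then gives $V\omega\approx V'\omega$, and also $Ve_3\approx V'e_3$ if $d=3$.

By the spectral gap of $\mathcal H_u$, there are vectors $x_u,y_w,z_u$ with

$$
V_{u,w}e_1\approx x_u,\qquad V_{u,w}e_2\approx y_w,\qquad V_{u,w}e_3\approx z_u.
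$$

Statements about $e_3$ and $z$ apply only when $d=3$. The hinges along $e_1\pm e_2$ yield

$$
x_u-y_u\approx x_w-y_w,\qquad x_u+y_{-u}\approx x_{-w}+y_w,\qquad z_u\approx z_w.
$$

For any function $\psi$ on $U$, the mean of $\|\psi(u)-\psi(w)\|^2$ over orthogonal pairs is at least twice the variance of $\psi$. Hence $x_u-y_u$, $x_u+y_{-u}$ and $z_u$ are each $\approx$ a constant. So is $x_u+x_{-u}$.

Define $A$ by $Ae_k=(x_{e_k}-x_{-e_k})/2$ for $k\le m$. If $d=3$, let $Ae_r$ be the mean of $z_u$. Then

$$
V_{u,w}\approx AZ_{u,w}+\Gamma
$$

for a constant matrix $\Gamma$, whose third column is zero if $d=3$.

Let $A_s=\operatorname{sym}A$. Tangency gives $Z^\top A_sZ+\operatorname{sym}(Z^\top\Gamma)\approx0$. In each entry, either the two terms have opposite parity under $(u,w)\mapsto(-u,-w)$, or the second term vanishes. So each term is $\approx0$ separately. Reading off the entries gives

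$$
\|\Gamma\|^2\le Cm\epsilon^2,\qquad\|A_s\|^2\le Cm^2\epsilon^2,\qquad\|A_se_r\|^2\le Cm\epsilon^2\ \text{ if }d=3.
$$

The mean of $\|A_su\|^2$ is at most $\|A_s\|^2/m$. Thus the mean of $\|A_sZ+\Gamma\|^2$ is at most $Cm\epsilon^2$. Taking $\Omega=A-A_s$ and summing over the $O(m^2)$ poses proves (24).

Neither $H$ nor $\mathcal R$ changes when an infinitesimal rigid motion of $\mathbb R^r$ is added to $\dot X$. By (3) and (24),

$$
H(\dot X)\ge(w_tD^2-Cmw_R)\,\mathcal R.
$$

Choose $D$ so that $w_tD^2=2Cmw_R$, which makes the lever number $O(r)$. Then $H(\dot X)>0$ unless $\mathcal R=0$. In the latter case, (24) and connectivity show that $\dot X$ is an infinitesimal rigid motion.

The Hessian is therefore positive definite transversally to the orbit of $X^\circ$. Since $f(X^\circ)>0$, a small tubular neighborhood of the orbit of $Y^\circ$ is a trap.

**Part (b).** Consider assignments of one frame $V\in\mathcal S$ to each robot. Impose the linear *hinge equations* $V\omega=V'\omega$, together with $Ve_3=V'e_3$ if $d=3$. By (24) with $\mathcal R=0$, every tangent solution at $(Z_{u,w})$ is an infinitesimal rotation.

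It follows that the orbit of $(Z_{u,w})$ is isolated among the solutions. Otherwise, normalized differences from the nearest point of the orbit would converge to a nonzero tangent solution orthogonal to the orbit.

Choose $\eta>0$ so that no other solution lies within distance $\eta$ of the orbit. In particular, no constant assignment does. By compactness, there is $\zeta>0$ such that every assignment at distance exactly $\eta$ violates some hinge equation by at least $\zeta$.

Now modify the graph. Replace the internal edges of each robot by straight paths, with steps of length at most one, from $0$ to each point $D\omega$. Replace each loop closure by a path of $\ell$ edges through coincident poses. The degree stays bounded, and there are $O(r^2)$ independent cycles. Let $\mathcal O$ consist of the configurations whose frames at waypoint $0$ lie at distance less than $\eta$ from the orbit.

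Place the robots rigidly as in $X^\circ$. Along each loop-closure path, keep $p$ constant and move $Y$ along a shortest geodesic of the connected manifold $\mathcal S$. This configuration has its frames in $\mathcal O$ and costs at most $c_1/\ell$, with $c_1$ independent of $D$ and $\ell$.

Next consider any configuration of cost at most $2c_1/\ell$. By the Cauchy–Schwarz inequality, the positions at the two ends of a loop-closure path differ by at most $\sqrt{2c_1/w_t}$. For fixed $D$ and $\ell\to\infty$, all internal residuals tend to zero. Each hinge equation is therefore violated by at most $2\sqrt{2c_1/w_t}/D+o(1)$.

Take $D$ large and then $\ell$ large, so that this is less than $\zeta$. Then $\hat f>2c_1/\ell$ on $\partial\mathcal O$. Also $\hat f>0$ on $\overline{\mathcal O}$, which contains no constant assignment. Thus $\mathcal O$ is a trap. ∎

### F. Proof of Proposition 1

Let $\mathcal K=\{X:Y\in\overline{\mathcal O},\ f(X)\le f(X^0)\}$. Its frames form a compact subset of $\mathcal O$. The set $\mathcal K$ is compact modulo a common shift of the translations, and such shifts commute with the iteration.

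Hence there is $M\ge1$ such that the block gradients are bounded by $M$ and $M$-Lipschitz within unit distance of $\mathcal K$. We may also assume that, for $X\in\mathcal K$ and tangent $v$ with $\|v\|\le1$,

$$
\|\operatorname{Retr}_X(v)-X\|\le M\|v\|,\qquad f(\operatorname{Retr}_X(v))\le f(X)+\langle\operatorname{grad}f(X),v\rangle+M\|v\|^2.
$$

Take $\gamma M^2(B+1)\le1$, with $\gamma M^2$ smaller than the distance from the frames of $\mathcal K$ to $\mathcal S^N\setminus\mathcal O$. Set $X^j=X^0$ and $g^j=0$ for $j<0$.

Suppose inductively that $X^0,\dots,X^k\in\mathcal K$ and that $\|g^j\|\le M$ for $j<k$. The delayed values used at iteration $k$ lie within $\gamma M\sum_{j=k-B}^{k-1}\|g^j\|\le1$ of $X^k$. Thus $\|g^k\|\le M$, and

$$
f(X^{k+1})\le f(X^k)-\gamma\|g^k\|^2+\gamma^2M^2\|g^k\|\sum_{j=k-B}^{k}\|g^j\|.
$$

Sum over the iterations and use $2xy\le x^2+y^2$ to obtain

$$
f(X^{k+1})\le f(X^0)-\gamma\big(1-\gamma M^2(B+1)\big)\sum_{j\le k}\|g^j\|^2\le f(X^0).
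$$

Since $\|Y^{k+1}-Y^k\|\le\gamma M^2$, we also have $Y^{k+1}\in\mathcal O$. Hence $X^{k+1}\in\mathcal K$, which completes the induction. ∎
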